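# The Size of Near-Optimal Aggregations in Guaranteed Targeted Display Advertising

Claude

*Autonomous unpublished manuscript*

An ad network that serves $n$ guaranteed campaigns can face $2^n$ viewer types. Turner (2012) proposed grouping them into inventory blocks, and found in experiments that few blocks give near-optimal plans. We determine how many blocks are needed in the worst case. Any feasible plan can be replaced by a plan on $O(\varepsilon^{-3/2}\log(n/\varepsilon))$ blocks that delivers a $1-\varepsilon$ fraction of all impressions and raises no campaign's quadratic cost. With $O(\varepsilon^{-2}\log(n/\varepsilon))$ blocks, the same holds for all nondecreasing convex costs at once. With a further factor $\log(\rho/\varepsilon)$, where $\rho$ is the ratio of the total goal to the smallest goal, every campaign also keeps a $1-\varepsilon$ fraction of its own impressions and of every concave reach metric. Costs and reach curves may differ across campaigns, but not across viewer types. All three bounds are optimal up to constants when $n$ is large, $n^{-1/30}\le\varepsilon\le10^{-6}$, and $\rho$ is polynomial in $n$. If goals must be met exactly and there is no spare supply, near-optimality can require polynomially many blocks.

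*Key words:* guaranteed targeted display advertising, planning, aggregation, majorization

## 1. Introduction

An ad network that guarantees impressions must decide what share of each audience segment goes to each campaign. Advertisers' targeting requirements overlap, so the segments are far too numerous to forecast, price and sell one at a time. The network therefore works with *inventory blocks*: groups of segments that share one serving weight per campaign.

Turner (2012) made two observations about this planning problem.

- When supply constraints do not bind, one block is enough. Spreading each campaign evenly over its audience is then optimal for every convex measure of variance and every concave measure of reach.
- When they do bind, few blocks still seem to be enough for the quadratic objective. On random instances with 100,000 viewer types, a few hundred blocks came within 0.1% of optimality.

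The first observation is a theorem. The second is experimental, and the algorithm behind it can double the number of blocks in every iteration.

We show that the second observation holds on every feasible instance, once a small fraction of impressions may go undelivered. It also holds in the metric-free sense of the first. Given any plan, one aggregated plan nearly matches it for every campaign and for all such measures of variance and reach. For fixed accuracy and polynomially comparable goals, $O(\log^2 n)$ blocks suffice. If only variance and total delivery matter, $O(\log n)$ blocks suffice for arbitrary goals. The number of viewer types and their supplies do not enter these bounds. We also prove matching lower bounds, which apply to every partition and every choice of weights.

Section 2 discusses earlier work, §3 and §4 give the model and the metrics, and §5 states the results. Section 6 constructs the aggregations, and §7 proves the lower bounds.

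## 2. Literature Review

Zipkin (1980) bounds the error of a given aggregation of a transportation problem, and Rogers et al. (1991) survey the area. Turner (2012) allows the aggregated nodes to have different neighbors, and introduces *yields* to restore feasibility. Partitions are refined adaptively by Turner, by Walsh et al. (2010) for ad auctions, and by Song and Luedtke (2015) for stochastic programs. Levin and Milgrom (2010) discuss the related market design question of how coarsely ad inventory should be defined. We know of no earlier sharp bound on the size of the best partition in Turner's model.

Vee et al. (2010), Chen et al. (2012) and Bharadwaj et al. (2012) encode a plan by one or two numbers per campaign. These encodings are shorter than ours, but they may treat every viewer type differently. They do not say how many classes of inventory the network must distinguish.

The closest technique is the proportional allocation algorithm of Agrawal et al. (2018); see also Lattanzi et al. (2020) and Łącki et al. (2025). It places the nodes on one side of a bipartite graph on geometric weight levels, and finds a nearly maximum fractional matching. Applied to viewer types, it already gives few blocks if only delivery matters. We take from this work the level updates, the invariant in Lemma 2, and the idea of comparing levels a window apart. What is new is the preservation of each campaign's metrics, the exponent $3/2$ obtained from yields, and the lower bounds.

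The allocation in §6.1 is a lexicographically optimal base (Fujishige 1980), computed by a taut string as in Veinott (1971). Our hard instance contains the triangular graph of Karp et al. (1990).

## 3. The Model

We follow Turner's notation.

- $V$ is the finite set of viewer types, and $s_v>0$ is the expected supply of type $v$. We write $s(A)=\sum_{v\in A}s_v$.
- $K$ is the set of $n$ campaigns, and $g_k>0$ is the impression goal of campaign $k$.
- $V_k$ is the set of types that $k$ targets, and $K_v$ is the set of campaigns that target $v$.
- $G=\sum_kg_k$, $\rho=G/\min_kg_k$, and $\Delta=\max_v|K_v|\le n$.

A *plan* gives shares $p_{vk}\ge0$ for $k\in K_v$, such that every *load* $\sum_kp_{vk}$ is at most 1. It delivers $\sum_vs_vp_{vk}$ impressions to campaign $k$, and is *feasible* if this equals $g_k$ for all $k$. We assume that a feasible plan exists. A plan has *shortfall at most $\varepsilon$* if no campaign receives more than its goal and the total delivered is at least $(1-\varepsilon)G$.

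The *quadratic cost* of campaign $k$ is $\sum_vs_vp_{vk}^2$. The *objective* is the sum of these costs, and $z^{OPP}$ is its minimum over feasible plans.

A *block plan* assigns each type $v$ to a block $i(v)$, chooses weights $w_{ik}\ge0$, and sets

$$p_{vk}=y_v\,w_{i(v),k},\qquad y_v=1\Big/\max\Big(1,\sum_{k\in K_v}w_{i(v),k}\Big).\tag{1}$$

The factor $y_v$ is the *yield*. For a given partition, $z^{APP}$ is the least objective of a feasible block plan.

## 4. Performance Metrics: Reach and Variance

We evaluate campaign $k$ by sums $\sum_{v\in V_k}s_vh(p_{vk})$, where $h$ is continuous and nondecreasing on $[0,1]$ and $h(0)=0$. Such a sum is a *variance metric* if $h$ is convex, and a *reach metric* if $h$ is concave. The number of impressions delivered is both. Under Turner's homogeneity and forecasting conditions and his example of ad server execution, stochastic variance and forecast variance are variance metrics, and expected reach is a reach metric.

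The *profile* of campaign $k$ under $p$ records how many impressions it can collect from $t$ units of supply:

$$L_k(t)=\max\Big\{\sum_{v\in V_k}s_vp_{vk}\theta_v:\ 0\le\theta_v\le1,\ \sum_{v\in V_k}s_v\theta_v\le t\Big\}.$$

It is concave and nondecreasing, with $L_k(t)\le t$. We use the following theorem of Hardy et al. (1929).

**Fact.** *Suppose two allocations $x$ and $p$ deliver the same total to a campaign, and the profile of $x$ is nowhere above that of $p$. Then $\sum_vs_vh(x_v)\le\sum_vs_vh(p_v)$ for every continuous convex $h$.*

## 5. Main Results

**Theorem 1.** *Let $p$ be any feasible plan, and let $0<\varepsilon\le1/2$. For each of the following guarantees there is a block plan that meets it.*

*(a) With $O(\varepsilon^{-2}\log(\Delta/\varepsilon)\log(\rho/\varepsilon))$ blocks and all yields equal to 1: for every campaign, no variance metric exceeds its value under $p$, and every reach metric is at least $1-\varepsilon$ times its value under $p$.*

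*(b) With $O(\varepsilon^{-2}\log(\Delta/\varepsilon))$ blocks: the shortfall is at most $\varepsilon$, and no variance metric of any campaign exceeds its value under $p$.*

*(c) With $O(\varepsilon^{-3/2}\log(\Delta/\varepsilon))$ blocks: the shortfall is at most $\varepsilon$, and no campaign's quadratic cost exceeds its value under $p$.*

**Theorem 2.** *Let $n$ be sufficiently large, and let $n^{-1/30}\le\sigma\le\varepsilon\le10^{-6}$. Each of the following holds on some instance with at most $n$ campaigns and $\rho\le n$.*

*(a) For some feasible $p$, the guarantee in Theorem 1(a) requires $\Omega(\varepsilon^{-2}\log^2n)$ blocks, even if yields below 1 are allowed.*

*(b) For some feasible $p$, the guarantee in Theorem 1(b) requires $\Omega(\varepsilon^{-2}\log n)$ blocks.*

*(c) Every block plan with shortfall at most $\sigma$ and objective at most $(1+\varepsilon)z^{OPP}$ has $\Omega(\sigma^{-1}\varepsilon^{-1/2}\log n)$ blocks.*

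All implied constants are absolute. Taking $\sigma=\varepsilon$ shows that Theorem 1(c) is tight. The two theorems also show how spare supply affects plans that must meet every goal exactly.

**Corollary 1.** *Suppose a feasible plan with objective $z$ has all loads at most $1-\varepsilon$. Then some partition of the size in Theorem 1(a) has $z^{APP}\le z/(1-\varepsilon)^2$. Without spare supply, achieving $z^{APP}\le(1+10^{-6})z^{OPP}$ can require $\Omega(n^{1/30})$ blocks.*

*Proof.* Divide the plan and the goals by $1-\varepsilon$, and apply Theorem 1(a). Every campaign receives at least its original goal, so scale its weights down until it receives exactly that. The yields remain 1. The second claim is Theorem 2(c) with $\sigma=n^{-1/30}$ and $\varepsilon=10^{-6}$. □

## 6. Aggregation

Fix the reference plan $p$ and a step $0<\delta\le1/12$. Each type has an integer *level* $\ell_v$, and the blocks are the level sets.

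### 6.1. Tilting a Campaign Toward Low Levels

We would like each campaign's share to be proportional to $\omega_v=e^{-\delta\ell_v}$, but only as far as its profile permits.

Fix $k$ and omit it from the notation. Write $x(A)=\sum_{v\in A}s_vx_v$. Suppose $m$ levels occur in $V_k$, and let $A_j$ consist of the types of $V_k$ on the lowest $j$ of them. Put $t_j=s(A_j)$ and $\tau_j=\sum_{v\in A_j}s_v\omega_v$. Let $\Phi$ be the greatest convex function lying below the points $(\tau_j,L(t_j))$, $0\le j\le m$.

For $v\in A_j\setminus A_{j-1}$, let $\lambda_v$ be the slope of $\Phi$ on $[\tau_{j-1},\tau_j]$. The *tilted allocation* is

$$x_v=\lambda_v\omega_v.$$

It is constant on blocks, and depends only on $L$ and on the supply that the campaign targets in each block.

The slopes $\lambda_v$ are positive and nondecreasing in the level, and $x(A_j)=\Phi(\tau_j)\le L(t_j)$. Call a set $A$ *tight* if $x(A)=L(s(A))$. The set $A_j$ is tight if $j\in\{0,m\}$ or if the slope changes at $\tau_j$. In particular, $x(V_k)=g_k$, and every set $\{v:\lambda_v\le c\}$ is tight.

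**Lemma 1.**

*(i) The share $x_v$ is nonincreasing in the level, $x_v\le1$, and the profile of $x$ is nowhere above $L$.*

*(ii) Suppose some types move up one level. Then the share of each moved type is multiplied by a factor in $[e^{-\delta},1]$, and the share of each other type by a factor in $[1,e^\delta]$.*

*Proof.* (i) Let $x_j$ be the share on $A_j\setminus A_{j-1}$. If the slope does not change at $\tau_j$, then $x_{j+1}\le x_j$. If it does, then $A_j$ is tight, and concavity gives

$$x_j\ge\frac{L(t_j)-L(t_{j-1})}{t_j-t_{j-1}}\ge\frac{L(t_{j+1})-L(t_j)}{t_{j+1}-t_j}\ge x_{j+1}.$$

The profile of $x$ therefore interpolates the points $(t_j,x(A_j))$ linearly, and so lies below $L$. Also $x_1t_1\le L(t_1)\le t_1$.

(ii) We first show that levels $\ell'\ge\ell$ give slopes $\lambda'\ge\lambda$. Suppose that $c=\lambda'_v<\lambda_v$ for some $v$. Let $A=\{\lambda\le c\}$, $A'=\{\lambda'\le c\}$ and $D=A'\setminus A$, so that $v\in D$. On $D$ we have $x'\le c\,\omega'\le c\,\omega<x$. On the other hand, tightness, part (i) and concavity give

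$$x'(D)\ge L(s(A'))-L(s(A\cap A'))\ge L(s(A\cup A'))-L(s(A))\ge x(D).$$

This is a contradiction.

Raising all levels by one multiplies $\lambda$ by $e^\delta$. Hence $\ell\le\ell'\le\ell+1$ implies $\lambda\le\lambda'\le e^\delta\lambda$, which gives (ii). □

### 6.2. Partition Refinement

Turner's refinement algorithm separates types according to the rounds in which they were overallocated, so $T$ rounds can create $2^T$ blocks. We keep only the number of such rounds, which gives $T+1$ blocks.

> **Algorithm 1: CountOverloads**
>
> 1. Set $\ell_v:=0$ for all $v$.
> 2. Repeat $T$ times: compute every campaign's tilted allocation, and raise by one the level of each type whose load exceeds $e^{3\delta}$.
> 3. Return the final levels and their tilted allocations $x$.

Let $u_v=\sum_kx_{vk}$ be the final load. Put $Z_i=\{v:\ell_v\ge i\}$ and $S_i=s(Z_i)$.

**Lemma 2.** *If $\ell_v<T$, then $u_v\le e^{4\delta}$. If $\ell_v>0$, then $u_v\ge e^{2\delta}$. In particular, $S_1\le G$.*

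*Proof.* By Lemma 1(ii), the load of $v$ is at most $e^{4\delta}$ just after the last round in which $v$ stays put, and later rounds cannot raise it. Likewise, the load is at least $e^{2\delta}$ just after the last round in which $v$ moves, and later rounds cannot lower it. Finally, $\sum_vs_vu_v=G$. □

The next lemma is where the feasibility of $p$ is used. Set $b=\lceil\delta^{-1}\ln(\Delta/\delta)\rceil$, so that $\Delta e^{-\delta b}\le\delta$.

**Lemma 3.** *For every $i$, $\ \sum_{v\in Z_i}s_vu_v\le S_{i-b}+\delta S_i$.*

*Proof.* Fix a campaign $k$ for which $Z=V_k\cap Z_i$ is nonempty, and let $A=V_k\setminus Z_{i-b}$.

Suppose some tight set $A_j$ satisfies $A\subseteq A_j\subseteq V_k\setminus Z$. Then

$$x(Z)\le g_k-L(s(A_j))\le g_k-p(A)=p(V_k\cap Z_{i-b}).$$

Summed over such campaigns, this is at most $S_{i-b}$, because the loads of $p$ are at most 1.

Otherwise $A$ is nonempty, and $\lambda$ takes the same value on the highest level of $A$ and the lowest level of $Z$. These levels are more than $b$ apart, so Lemma 1(i) gives $x_v\le e^{-\delta b}$ throughout $Z$. Such campaigns contribute at most $\Delta e^{-\delta b}S_i\le\delta S_i$ in total. □

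*Proof of Theorem 1(a).* Take $\delta=\varepsilon/6$, $J=\lceil2\delta^{-1}\ln(\rho/\delta)\rceil$ and $T=1+Jb$. Lemmas 2 and 3 give $(1+\delta)S_i\le S_{i-b}$ for $i\ge1$. Hence

$$S_T\le(1+\delta)^{-J}G\le\delta\min_kg_k.$$

Let $p'=e^{-4\delta}x$ below level $T$, and $p'=0$ on level $T$. By Lemma 2, this is a block plan with all yields equal to 1. Since $p'\le x$, Lemma 1(i) and the Fact show that no variance metric increases.

Now let $h$ define a reach metric. Concavity gives $h(ct)\ge c\,h(t)$ for $0\le c\le1$. In particular, $\sum_vs_vh(p_{vk})\ge g_kh(1)$. Applying the Fact to $-h$, we obtain

$$\sum_vs_vh(p'_{vk})\ge e^{-4\delta}\Big(\sum_vs_vh(x_{vk})-S_Th(1)\Big)\ge e^{-4\delta}(1-\delta)\sum_vs_vh(p_{vk}).$$

The factor on the right is at least $1-\varepsilon$. □

*Proof of Theorem 1(b).* Take $\delta=\varepsilon/6$, $J=\lceil1/\delta\rceil$ and $T=1+Jb$. The differences $S_{i-b}-S_i$ for $i=1+b,\dots,1+Jb$ sum to at most $G$, so one of them is at most $\delta G$. For that $i$, Lemmas 2 and 3 give

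$$\sum_{v\in Z_T}s_v(u_v-1)\le\sum_{v\in Z_i}s_v(u_v-1)\le S_{i-b}-S_i+\delta S_i\le2\delta G.$$

Use $e^{-4\delta}x$ as the weights in (1). The factor $e^{-4\delta}$ loses at most $4\delta G$ impressions. Yields act only on level $T$, where they lose at most $2\delta G$. The resulting plan is at most $x$, so no variance metric increases and no campaign exceeds its goal. □

### 6.3. Merging Blocks and Scaling

For the quadratic cost, neighboring levels can be merged. The next lemma shows that yields absorb a relative error $\zeta$ at a loss of only $O(\zeta^2)$. Its scaling step resembles Turner's ScaleInvBlockWeights, except that it targets each campaign's root mean square share and caps the scaling factor.

Let $U$ be a set of types. For each campaign $k$ that targets part of $U$, let $\mathbb E_k$ denote the supply-weighted average over $U\cap V_k$.

**Lemma 4.** *Let $x$ be a plan on $U$, with mean shares $q_k=\mathbb E_kx_{vk}>0$. Suppose $|x_{vk}/q_k-1|\le\zeta\le1/4$ throughout. Then there is a one-block plan on $U$ that raises no campaign's quadratic cost or delivery, and delivers at least $1-8\zeta^2$ times as many impressions as $x$.*

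*Proof.* Use weights $f_kq_k$ with $f_k\in[1,2]$, and let $y_v(f)$ be the yields. The map

$$f_k\mapsto\min\big(2,\ (\mathbb E_k\,y_v(f)^2)^{-1/2}\big)$$

is continuous and nondecreasing, with values in $[1,2]$. Iterating it from $f\equiv1$ therefore converges to a fixed point.

At the fixed point, let $r_{vk}=f_ky_v\in(0,2]$, so that the new shares are $q_kr_{vk}$. We have $\mathbb E_kr^2\le1$, with equality unless $f_k=2$. By Jensen's inequality, no quadratic cost rises, and the relative loss $d_k=1-\mathbb E_kr$ is nonnegative.

Put $m_k=q_ks(U\cap V_k)$ and $\xi_{vk}=x_{vk}/q_k-1$, so that $\mathbb E_k\xi=0$. A type with $y_v<1$ has new load exactly 1, which is at least its old load. Since $-\ln y_v=\ln f_k-\ln r_{vk}$,

$$0\le\sum_{v\in U}s_v(-\ln y_v)\sum_{k\in K_v}(q_kr_{vk}-x_{vk})=\sum_km_k\Big(-d_k\ln f_k-\mathbb E_k[(r-1)\ln r]+\mathbb E_k[\xi\ln r]\Big).$$

We claim that $\zeta|\ln r|\le\tfrac12(r-1)\ln r+4\zeta^2$. This is immediate if $|r-1|\ge2\zeta$, and otherwise $|\ln r|\le4\zeta$. It follows that

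$$\sum_km_k\Big(d_k\ln f_k+\tfrac12\mathbb E_k[(r-1)\ln r]\Big)\le4\zeta^2\sum_km_k.$$

Each bracket is at least $d_k/2$. If $f_k=2$, this holds because $\ln2>1/2$. Otherwise $\mathbb E_kr^2=1$, so $d_k=\frac12\mathbb E_k(r-1)^2$, and $(r-1)\ln r\ge\frac12(r-1)^2$ on $(0,2]$. Hence $\sum_km_kd_k\le8\zeta^2\sum_km_k$. □

*Proof of Theorem 1(c).* Take the plan constructed for part (b) with accuracy $\varepsilon/2$, and let $\zeta=\sqrt\varepsilon/4$. Keep level $T$ as it is. Merge the other levels into runs of at most $\lceil\zeta/(2\delta)\rceil$ consecutive levels, using as few runs as possible.

Recall that $x$ is nonincreasing and $\lambda$ is nondecreasing in the level. Within a run, two shares of one campaign therefore differ by a factor of at most $e^{\zeta/2}\le1+\zeta$. Lemma 4 applies to each run, and loses at most $8\zeta^2G=\varepsilon G/2$ further impressions in total. The number of blocks is at most $2+2T\delta/\zeta=O(\varepsilon^{-3/2}\log(\Delta/\varepsilon))$. □

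### 6.4. Planning Without a Reference Plan

Algorithm 1 needs the profiles of $p$. For the quadratic objective, a variant finds a suitable plan from scratch. Like Turner's algorithm, it uses only block-level supplies and overallocation tests.

**Proposition 1.** *Let $0<\varepsilon\le1/2$. A block plan with shortfall at most $\varepsilon$ and objective at most $z^{OPP}$ can be found in $O(\varepsilon^{-3}\log^2(\Delta/\varepsilon))$ rounds, each using $O(\varepsilon^{-3}\log(\Delta/\varepsilon))$ blocks.*

*Proof.* Let $\delta=\varepsilon/7$, $H=\ln(\Delta/\delta)$ and $q_k=g_k/s(V_k)$, and let $p^*$ be optimal. Give each campaign with $q_k\le\delta/\Delta$ the constant share $q_k$, and set it aside. These campaigns add at most $\delta$ to any load, and cost no more than under $p^*$.

Let $G'$ be the total goal of the remaining campaigns, and $z'$ their total cost under $p^*$. Start with the estimate $\hat z=\sum_kq_kg_k$, summed over these campaigns. Then $\hat z\le z'\le G'\le\hat z\Delta/\delta$.

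Put $\tau=\delta\hat z/(G'H)$. Run Algorithm 1 with $T=\lceil4H/\delta^3\rceil$, but let each campaign choose shares in $[0,1]$ that meet its goal and minimize

$$\sum_vs_v\big(x_v^2+\tau x_v\ln x_v+\tau\delta\ell_vx_v\big).$$

The minimizer is $x_v=\min(1,\varphi(a-\delta\ell_v))$ for some $a$, where $\varphi$ is the inverse of $t\mapsto2t/\tau+\ln t$. The function $\ln\varphi$ is increasing and 1-Lipschitz. When some types move up one level, the new $a$ can be taken in $[a,a+\delta]$. Thus Lemma 1(ii) holds, and so does Lemma 2.

We have $\sum s_vp^*_{vk}\ln p^*_{vk}\le0$, and Jensen's inequality gives $\sum s_vx_{vk}\ln x_{vk}\ge-G'H$. Comparing $x$ with $p^*$ therefore yields

$$\sum_{v,k}s_vx_{vk}^2+\tau\delta\sum_vs_v\ell_v(u_v-1)\le z'+\delta\hat z\le(1+\delta)z'.$$

Every term on the left is nonnegative. Hence $x$ costs at most $(1+\delta)z'$, and the excess $E=\sum_{v\in Z_T}s_v(u_v-1)$ is at most $\delta G'z'/(2\hat z)$.

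If $E>\delta G'$, then $z'>2\hat z$, so we double $\hat z$ and restart. This happens $O(H)$ times. Otherwise, restore the campaigns that were set aside, multiply all weights by $e^{-5\delta}$, and apply (1). The objective is at most $e^{-10\delta}(1+\delta)z^{OPP}\le z^{OPP}$. Yields act only on level $T$, so at most $5\delta G+E+\delta S_T\le7\delta G$ impressions are lost. □

## 7. Lower Bounds

### 7.1. The Instance

Fix a large integer $M$, positive integers $J$ and $L$ with $2^J\le M$ and $L\le M$, and $\eta\in[1/M,1]$. Put

$$N=M^4,\qquad D=M^{19},\qquad C=M^{25},\qquad R=\lceil(\ln M)/(2\eta)\rceil.$$

Let $D_1=D$ and $D_{r+1}=\lceil(1+\eta)D_r\rceil$. Then $D_R\le D(1+2\eta)^{R-1}\le DM$, and $JLR\le M^4$.

There are $JL$ ordered *positions*. Consecutive runs of $L$ positions form $J$ *tiers*, and each position in tier $j$ has supply $2^{-j}$. Each position owns $N$ campaigns called *anchors* and $C$ campaigns called *fillers*.

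The supply of position $a$ is divided among viewer types according to the distribution of the following random targeting set. Draw a *grade* $r$ uniformly from $\{1,\dots,R\}$. Then include, with all choices independent:

- every anchor of position $a$;
- a uniformly random set of $D_r$ fillers of position $a$;
- every filler of every earlier position;
- one uniformly random anchor of each later position. We call these arcs *far*.

The reference plan $p$ gives share $1/(2N)$ to each of a type's own anchors, and $1/(2D_r)$ to each of its $D_r$ own fillers. The goals are the amounts that $p$ delivers, so they add up to the total supply. The number of campaigns and the ratio $\rho$ are both at most $2M^{27}$.

Now consider any block plan. For a type $v$, let

- $\alpha_v$ be the total share of its own position's anchors;
- $\beta_v$ be its unused share plus the share on its far arcs;
- $\gamma_v$ be the total share of earlier positions' fillers.

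Put $\kappa=\eta/100$. Call $v$ *good* if $|\alpha_v-\frac12|\le\kappa$, $\beta_v\le\kappa$, $\gamma_v\le\frac18$, and at least half of its own anchors have share at least $1/(4N)$.

**Lemma 5.** *Let $M$ be sufficiently large. Suppose a block plan gives no campaign more than its goal, and good types carry at least half the supply of every tier. Then the plan has at least $JLR/8$ blocks.*

*Proof.* The anchors fix the yields, which prevents a block from mixing grades. The far arcs prevent it from mixing many positions. The full argument is in §EC.1. □

### 7.2. Proof of Theorem 2

Take $M=\lfloor n^{1/28}\rfloor$. For large $n$ we have $2M^{27}\le n$ and $1/\sigma\le M$. In all three parts, no campaign receives more than its goal. Let $X$ be the number of impressions delivered on far arcs.

The goals of the campaigns of positions $a,a+1,\dots$ add up to the supply of those positions, and only far arcs serve these campaigns elsewhere. Hence, on those positions,

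$$\text{unused supply}+\text{impressions given to fillers of positions before }a\ \le\ Y_a+X,\tag{2}$$

where $Y_a$ is the total under-delivery of the campaigns of positions $a,a+1,\dots$.

*Parts (a) and (b).* Take $\eta=2400\varepsilon$ and $L=\lfloor1/(96\varepsilon)\rfloor$. Take $J=\lfloor\log_2M\rfloor$ for (a), and $J=1$ for (b).

The variance metric with $h(t)=\max(0,t-1/(2N))$ shows that no anchor's share exceeds $1/(2N)$. Fix a tier, and let $Q$ be its supply. The total supply is below $L$, and each type has fewer than $M^2$ far arcs. Therefore $X\le L/M^2\le\varepsilon Q$.

For each position $a$ of the tier, $Y_a\le2\varepsilon Q$. In (a), this holds because the goals concerned total at most $2Q$. In (b), it holds because $Q=G$. In both cases the tier's anchors are under-delivered by at most $\varepsilon Q$.

Together with (2), these facts bound the supply-weighted averages over the tier:

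$$\mathbb E[\tfrac12-\alpha_v]\le2\varepsilon,\qquad\mathbb E\beta_v\le4\varepsilon,\qquad\mathbb E\gamma_v\le3\varepsilon L.$$

All three variables are nonnegative. Given the cap on anchors' shares, the last condition for being good follows from $\alpha_v\ge\frac12-\kappa$. By Markov's inequality, the types that are not good carry a fraction at most $6\varepsilon/\kappa+24\varepsilon L\le\frac12$ of the tier. Lemma 5 gives $\Omega(J\varepsilon^{-2}\log M)$ blocks.

*Part (c).* Take $J=1$, $\eta=500\sqrt\varepsilon$ and $L=\lfloor1/(64\sigma)\rfloor$. The reference plan has objective at most $G/(4N)+G/(4D)\le(1+\varepsilon)G/(4N)$. The block plan $p'$ therefore has objective at most $(1+\varepsilon)^2G/(4N)$. By the Cauchy–Schwarz inequality, $X\le G\sqrt{L/N}\le\sigma G$. It follows that

$$\mathbb E\alpha_v\ge\tfrac12-2\sigma,\qquad\mathbb E\beta_v\le2\sigma,\qquad\mathbb E\gamma_v\le2\sigma L.$$

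Summing over a type's own anchors, define

$$e_v=N\sum_k\Big(p'_{vk}-\frac1{2N}\Big)^2=N\sum_k(p'_{vk})^2-\alpha_v+\frac14.$$

Then $\mathbb Ee_v\le\frac14(1+\varepsilon)^2-\frac14+2\sigma\le3\varepsilon$. If $e_v\le\kappa^2$, then $|\alpha_v-\frac12|\le\kappa$, and fewer than half of the type's own anchors have share below $1/(4N)$.

The types that are not good thus carry a fraction at most $3\varepsilon/\kappa^2+2\sigma/\kappa+16\sigma L\le\frac12$ of the supply. Lemma 5 gives $\Omega(\sigma^{-1}\varepsilon^{-1/2}\log M)$ blocks. □

## 8. Conclusions

When a small shortfall is acceptable, the success of aggregation in guaranteed targeted display advertising does not depend on the instance being random. For the quadratic objective, the worst-case number of blocks is $\Theta(\varepsilon^{-3/2}\log n)$ in the range covered by Theorem 2. Protecting every campaign's delivery, reach and variance at once takes $\Theta(\varepsilon^{-2}\log^2n)$ blocks when goals are polynomially comparable.

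These results are asymptotic, and we have not optimized their constants. Two questions remain open: whether the factor $\log\rho$ is needed when $\rho$ is superpolynomial in $n$, and whether Theorem 2(c) is tight when $\sigma$ is much smaller than $\varepsilon$.

## Supplementary Material

### EC.1. Proof of Lemma 5

Let the plan have $B$ blocks. We may assume that $B\le JLR\le M^4$. We measure a set of types at a position by the fraction of that position's supply which it carries.

Fix a block, with weights $w_k$. Let $A_a$ and $W_a$ be the total weights of the anchors and of the fillers of position $a$.

**Step 1: The yield is fixed.** Fix a position $a$ that has a good type in the block. Write $A=A_a>0$ and $U=\sum_{b<a}W_b$. Let $O_v$ be the total weight of the fillers of position $a$ that target $v$.

A good type of the block has $y_v=\alpha_v/A$, with $\alpha_v\in[0.49,0.51]$. It also has $y_v(O_v+U)=1-\alpha_v-\beta_v$ and $y_vU=\gamma_v\le\frac18$. Hence

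$$|O_v+U-A|\le7\kappa A,\qquad0.6A\le O_v\le2A.\tag{3}$$

**Step 2: Discarding exceptional types.** Let $\theta=M^{-7}$. Call a filler of position $a$ *heavy* if $w_k>\theta A$, and *light* otherwise. Given the grade, the indicators of the chosen fillers have nonpositive covariances, which justifies the variance bounds below.

Suppose there are more than $4C/(\theta D)$ heavy fillers. At any grade, the number that target a random type has mean $\mu\ge4/\theta$ and variance at most $\mu$. By (3), this number is at most $2/\theta\le\mu/2$ for a good type of the block. By Chebyshev's inequality, such types have measure at most $\theta$. We discard them all.

Otherwise, the goals of the heavy fillers add up to at most a fraction $2/(\theta D)$ of the position's supply. A good type of the block gives a share of at least $\theta/3$ to any heavy filler that targets it. Good types targeted by a heavy filler therefore have measure at most $6/(\theta^2D)$, and we discard them.

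At grade $r$, the total weight of the light fillers that target a random type has mean $\mu_r=D_rW'/C$ and variance at most $\theta A\mu_r$. Here $W'\le W_a$ is the total light weight. We also discard the remaining good types with $|O_v-\mu_r|>\kappa A$. If $\mu_r\le4A$, they form a fraction at most $4\theta/\kappa^2$ of the grade. If $\mu_r>4A$, then (3) forces a deviation of at least $\mu_r/2$, and they form a fraction at most $\theta$.

In all cases, the measure discarded for one block at one position is $O(M^{-5})$. Over all blocks it is at most $1/4$ per position, for large $M$. Call the remaining good types *regular*. The measures of the good types, summed over positions, total at least $JL/2$. Those of the regular types therefore total at least $JL/4$.

**Step 3: One grade per position.** If the block has a regular type of grade $r$ at position $a$, then (3) gives

$$\mu_r\ge A/2,\qquad|\mu_r+U-A|\le8\kappa A.$$

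For $r'>r$ we have $\mu_{r'}-\mu_r\ge\eta\mu_r\ge50\kappa A$. So the block's regular types at position $a$ all have the same grade. Moreover,

$$W_a\ge\mu_rC/D_r\ge NMA_a/2.\tag{4}$$

**Step 4: Few positions per block.** Suppose the block has regular types at positions $a<b$. For such a type $v$ at position $b$, we have $(\alpha_v/A_b)W_a\le\gamma_v\le\frac18$. Thus $W_a\le A_b/2$, and (4) gives $A_b\ge NMA_a$.

Since $v$ is good, at least half of the anchors of position $b$ have weight at least $A_b/(4N)\ge MA_a/4$. If one of these anchors targeted a good type of the block at position $a$, its share would be at least $0.49M/4>1$. The far arc from position $b$ to such a type must therefore come from the other anchors, which make up at most half.

Let $a_1>a_2>\cdots$ be the positions at which the block has regular types. The grade and the far arcs are independent. The block's regular types at position $a_j$ therefore have measure at most $2^{-(j-1)}/R$. Summing over $j$, each block accounts for at most $2/R$. Step 2 now gives $2B/R\ge JL/4$. □
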